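# Sharp Minimax Regret for Sequential Experiments with Arbitrary Information Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur and Momeni introduced a multi-armed bandit model in which auxiliary observations arrive between decisions on an arbitrary, unknown schedule. They bounded the minimax regret from above and below by log-sum-exp functions of that schedule. The two functions have different exponents, and their ratio can grow like $\log T$. We determine the minimax regret, with its leading constant, for every schedule, horizon, number of arms and minimal gap. The remainder per arm is logarithmic in the main term per arm. The main term is the expectation of a log-sum-exp function perturbed by a Brownian motion, and it is attained for all sub-Gaussian distributions by a policy that knows neither the schedule nor the horizon. The perturbation cannot be dropped: at a critical arrival rate the minimax regret has order $\sqrt{\log T}$, which the unperturbed formula does not give for any exponent. Our policy uses the minimal gap, and we show that this is necessary. For some schedules the minimax regret is bounded, while every consistent policy, including UCB1, has logarithmic regret.

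## 1 Introduction

### 1.1 Background and Motivation

An experimenter often learns about an action without selecting it. A platform that tests recommendations, for example, also observes visitors who reach the same products by other routes. Gur and Momeni (2019) model this by a $K$-armed bandit in which $m_k(t)$ auxiliary observations on arm $k$ have arrived by period $t$. Let $\sigma$ and $\hat\sigma$ be the noise levels of rewards and auxiliary observations, and let $\Delta$ be a lower bound on the gaps $\Delta_k$. Their Theorem 1 bounds the minimax regret from below by

$$
\frac{\sigma^2(K-1)}{4K\Delta}\sum_{k=1}^K\log\Big(\frac{\Delta^2}{\sigma^2K}\sum_{t=1}^Te^{-2\Delta^2m_k(t)/\hat\sigma^2}\Big).\tag{1}
$$

Their analysis of UCB1, tuned by $c>2$, gives an upper bound of similar shape, with coefficient $4c\sigma^2/\Delta_k$ and exponent $-\Delta_k^2m_k(t)/(4c\hat\sigma^2)$. Their Remark 1 summarizes the two bounds as a minimax rate $\sum_k\log\sum_te^{-c'm_k(t)}$, for a constant $c'$.

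The two exponents differ by a factor larger than 16, and a constant in this position affects the order of the regret. If $m_k(t)$ is a suitable multiple of $\log t$, the lower bound stays bounded while the upper bound grows like $\log T$. These bounds therefore do not determine the minimax rate, or even the schedules under which regret is bounded. This paper settles both questions.

### 1.2 Main Contributions

*(1) Minimax complexity.* Let $W$ be a standard Brownian motion, let $v_k(t)=4\Delta^2m_k(t)/\hat\sigma^2$, and define

$$
F_k=\mathbb E\log\Big(1+\frac{4\Delta^2}{\sigma^2K}\sum_{t=1}^Te^{W(v_k(t))-v_k(t)/2}\Big),\qquad \Gamma=\max_{i}\sum_{k\ne i}F_k.\tag{2}
$$

We prove that the minimax regret equals

$$
\frac{\sigma^2}{2\Delta}\Big[\Gamma+O\big(K\log(2+\Gamma/K)\big)\Big],
$$

uniformly in the schedule, $T$, $K$ and $\Delta$. The remainder depends on $T$ only through $\Gamma$, so the formula is sharp however slowly the regret per arm grows.

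*(2) Policy design.* We attain this value with a policy that repeatedly tests an incumbent arm against its competitors. It needs no advance knowledge of the schedule or the horizon.

*(3) The cost of an unknown gap.* We identify, up to $o(\log T)$, the best regret of a consistent policy under any schedule. It follows that no policy is minimax rate-optimal for all schedules and all values of $\Delta$ at once.

### 1.3 Related Work

**Auxiliary Observations.** The model and the question are due to Gur and Momeni (2019), whose results we cite by their arXiv numbering. Degenne et al. (2018) study free observations arriving at a constant rate, with bounds that match up to constant factors and doubly logarithmic terms. Shivaswamy and Joachims (2012) consider data available before the first period. Hou et al. (2026) let the learner collect such data in an initial free phase, and give asymptotic bounds of Lai–Robbins type. Our Theorem 3 is a statement of that type for exogenous arrivals at arbitrary times.

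**Known Gaps.** Without auxiliary data, Bubeck et al. (2013) show that knowing $\Delta$ does not prevent logarithmic regret. Our lower bound uses their construction, in the $K$-armed form of Gur and Momeni. For two Gaussian arms with a known gap and horizon, Garivier et al. (2016) obtain the constant $\sigma^2/(2\Delta)$ by comparing a challenger with a well-estimated leader. Jin et al. (2021) obtain it by exploiting the leader first and testing the challenger afterwards. Our policy builds on both ideas and on the sequential test of Wald (1945).

**Fluctuations of Likelihood Ratios.** Square-root corrections to error exponents are classical in hypothesis testing (Strassen 1962). In our problem the auxiliary data can cancel the first-order term, so that these fluctuations determine the rate.

## 2 Problem Formulation

There are $K\ge2$ arms and $T$ periods. Selecting arm $k$ yields an independent $\sigma^2$-sub-Gaussian reward from a fixed distribution with mean $\mu_k$. The best arm $k^*$ is unique, its mean is $\mu^*$, and $\Delta_k=\mu^*-\mu_k$.

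**Information Arrivals.** Just before decision $t$, the decision maker receives $h_{k,t}$ auxiliary observations on arm $k$. The matrix $\mathbf H=(h_{k,t})$ is arbitrary and does not depend on the actions. We treat it as fixed and write $m_k(t)=\sum_{s\le t}h_{k,s}$.

As in the minimax analysis of Gur and Momeni, the mappings from auxiliary data to reward estimates are known. After applying them, the observations $Y_{k,1},Y_{k,2},\dots$ are i.i.d. and $\hat\sigma^2$-sub-Gaussian with mean $\mu_k$. They are independent across arms and of the rewards. An instance is *Gaussian* if its rewards and auxiliary observations have laws $\mathcal N(\mu_k,\sigma^2)$ and $\mathcal N(\mu_k,\hat\sigma^2)$.

**Policies and Performance.** A policy chooses $\pi_t$ from the data observed so far, possibly at random. Its regret on an instance $\nu$ is $\mathcal R^\pi_\nu(\mathbf H,T)=\mathbb E\sum_{t\le T}\Delta_{\pi_t}$. Fix $\Delta>0$ and $B\ge2\Delta$, and let $\mathcal S$ be the class of instances with $\Delta\le\Delta_k\le B$ for all $k\neq k^*$. Set

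$$
\mathcal R^\pi_{\mathcal S}=\sup_{\nu\in\mathcal S}\mathcal R^\pi_\nu,\qquad \mathcal R^*_{\mathcal S}=\inf_\pi\mathcal R^\pi_{\mathcal S}.
$$

Policies in the infimum may know $\mathbf H$, $T$ and $\mathcal S$.

**Notation.** We write

$$
a=\frac{4\Delta^2}{\sigma^2},\qquad \hat a=\frac{4\Delta^2}{\hat\sigma^2},\qquad \rho=\frac aK,\qquad v_k(t)=\hat a\,m_k(t).
$$

Let $b\geq 1$ be any upper bound on $\Delta B/\sigma^2$ and $\Delta^2/\hat\sigma^2$. For observations in $[0,1]$, with $\sigma=\hat\sigma=1/2$ and $B=1$, one can take $b=2$. The letter $C$ denotes constants that depend only on $b$ and may change from line to line.

## 3 A Lower Bound for Every Arrival Process

**Theorem 1 (Lower bound).** *For every $K\ge2$, $T\ge1$, arrival matrix $\mathbf H$ and policy $\pi$,*

$$
\mathcal R^\pi_{\mathcal S}(\mathbf H,T)\ \ge\ \frac{\sigma^2}{2\Delta}\Big[\Gamma-2K-2K\log\Big(1+\frac{4\Gamma}K\Big)\Big].
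$$

*The bound holds already over the Gaussian instances in $\mathcal S$.*

To compare this with (1), note that for $0<\varepsilon<1/2$,

$$
\log\Big(1+\rho\sum_{t\le T}e^{-v_k(t)/2}\Big)\le F_k\le\log\Big(1+\rho\sum_{t\le T}e^{-(1/2-\varepsilon)v_k(t)}\Big)+\frac1{2\varepsilon}.\tag{3}
$$

The left inequality follows from the convexity of log-sum-exp. The right one follows from $\mathbb E\sup_u(W(u)-\varepsilon u)\le1/(2\varepsilon)$ (Lemma 3). Since $\Gamma\ge\frac{K-1}K\sum_kF_k$, the main term of Theorem 1 is at least twice (1). Section 4.2 shows that it can be of larger order.

**Key Ideas in the Proof.** The proof of (1) summarizes the auxiliary data by a Kullback–Leibler divergence. But a policy must explore more on sample paths where those data happen to mislead, and it cannot offset this by exploring less than zero on the other paths. We therefore keep the realized likelihood ratio, through the following lemma.

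**Lemma 1 (Pathwise change of measure).** *Let $P$ be a Gaussian instance, and let $Q$ be obtained from it by raising $\mu_k$ by $d>0$. Let $L_t$ be the likelihood ratio of $Q$ to $P$ for the auxiliary observations received by period $t$. For any policy, let $n_k$ be the number of pulls of arm $k$ in $T$ periods, and let $x=d^2\,\mathbb E_Pn_k/(2\sigma^2)$. Then for every $\gamma>0$,*

$$
\mathbb E_P\log\Big(1+\gamma\sum_{t\le T}L_t\Big)\le x+\log(1+x)+2+\log\big(1+\gamma\,\mathbb E_Pn_k+\gamma\,\mathbb E_Q[T-n_k]\big).
$$

For $d=2\Delta$ and $\gamma=\rho$, the left side is $F_k$. All proofs are in Appendix A.

## 4 Attaining the Bound without Knowing the Arrival Process

### 4.1 An Exploit-and-Audit Policy

Divide all observations by $2\Delta$. In these units, rewards are $(1/a)$-sub-Gaussian, auxiliary observations are $(1/\hat a)$-sub-Gaussian, and the gaps are at least $1/2$. For $j\ge1$, set

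$$
N_j=\lceil Ke^j/a\rceil,\qquad \ell_j=j+2\log j,\qquad \delta_j=\sqrt{2\ell_j/(aN_j)}.
$$

Some pulls are designated as *audit pulls*. Let $X_{k,1},X_{k,2},\dots$ be the rewards from the successive audit pulls of arm $k$, and define

$$
Z_{k,j}(n,\theta)=a\sum_{i\le n}(X_{k,i}-\theta)+\hat a\sum_{i\le m_k(N_j)}(Y_{k,i}-\theta).
$$

For Gaussian data this is the log-likelihood ratio of $\mu_k=\theta+\frac12$ against $\mu_k=\theta-\frac12$.

The policy uses a subroutine based on the MOSS policy of Audibert and Bubeck (2009).

> **Select$(r)$.** Run MOSS from scratch $2r-1$ times, each time for $n_0=2K+\lceil4\cdot10^6K/a\rceil$ periods and without auxiliary data. From each run, nominate the arm played in a uniformly random one of its last $n_0-K$ periods. Return a most frequently nominated arm.

> **Exploit-and-Audit.** Inputs: $K,\Delta,\sigma,\hat\sigma$. Set $I_1=\text{Select}(1)$. In each epoch $j=1,2,\dots$:
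>
> 1. *Exploit.* Pull the incumbent $I_j$ for $N_j$ periods. Let $\theta_j$ be the average of these rewards minus $\delta_j$.
> 2. *Audit.* Call an arm $k\ne I_j$ *open* if $Z_{k,j}(n,\theta_j)>-\ell_j$, where $n$ counts its audit pulls so far over all epochs. Make audit pulls of open arms until none is open or $N_j$ audit pulls have been made in this epoch.
> 3. *Update.* If no arm is open, *retain* the incumbent: $I_{j+1}=I_j$. Otherwise set $I_{j+1}=\text{Select}(\lceil\ell_j\rceil)$.

The audit of epoch $j$ starts after period $N_j$, so the auxiliary data it uses have already arrived.

**Theorem 2 (Upper bound).** *Let $\pi$ be Exploit-and-Audit. For every $K\ge2$, $T\ge1$ and arrival matrix $\mathbf H$,*

$$
\mathcal R^\pi_{\mathcal S}(\mathbf H,T)\ \le\ \frac{\sigma^2}{2\Delta}\Big[\Gamma+CK\log\Big(2+\frac\Gamma K\Big)\Big].
$$

Theorems 1 and 2 together give the main result.

**Corollary 1 (Minimax complexity).** *For every $K\geq 2$, $T\geq 1$ and $\mathbf H$,*

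$$
\Big|\frac{2\Delta}{\sigma^2}\,\mathcal R^*_{\mathcal S}(\mathbf H,T)-\Gamma\Big|\le CK\log\Big(2+\frac\Gamma K\Big).
$$

*In particular, $\mathcal R^*_{\mathcal S}\sim\sigma^2\Gamma/(2\Delta)$ along any sequence of problems with bounded $b$ and $\Gamma/K\to\infty$. With the other parameters fixed, the minimax regret is bounded in $T$ if and only if $\Gamma$ is.*

**Key Ideas in the Proof.** Wrong incumbents and calls to Select cost $O(K\sigma^2/\Delta)$ over the infinite horizon. The remaining regret comes from audits. Audit samples are reused across epochs, so an arm pays only for its largest shortfall of evidence. In the rescaled units, this shortfall is

$$
\Xi_k=\max_{j:\,N_j\le T}\Big(\ell_j+A_k(m_k(N_j))-\frac{v_k(N_j)}2\Big)^+,\qquad A_k(m)=\hat a\sum_{i\le m}(Y_{k,i}-\mu_k),
$$

where an empty maximum is zero. The next lemma relates it to $F_k$.

**Lemma 2 (Gaussian comparison).** *For every instance in $\mathcal S$ and every arm $k$, $\ \mathbb E\,\Xi_k\le F_k+C\log(2+F_k)$.*

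A Gaussian coupling alone would leave an error of order $\log\log T$, which can exceed $F_k$. To remove it, we observe that if $F_k$ is small relative to $j$, then $v_k(N_j)>j$. The auxiliary evidence then fluctuates on a scale of at least $\sqrt j$, and a shift of order $\log j$ rarely matters.

### 4.2 Discussion and Subclasses of Arrival Processes

**Stationary Arrivals.** Suppose $m_k(t)=\lfloor\lambda t\rfloor$ for all $k$. Summing the geometric series in (3), with $\varepsilon=1/4$, gives

$$
\mathcal R^*_{\mathcal S}=\frac{(K-1)\sigma^2}{2\Delta}\big[f+O(\log(2+f))\big],\qquad f=\log\Big(1+\frac1K\min\Big\{\frac{4\Delta^2T}{\sigma^2},\frac{\hat\sigma^2}{\lambda\sigma^2}\Big\}\Big).
$$

For these schedules the Brownian term affects only the remainder.

**Diminishing Arrivals.** The second example of Gur and Momeni, in deterministic form, is

$$
m_k(t)=\Big\lfloor\frac{\kappa\hat\sigma^2}{2\Delta^2}\log t\Big\rfloor\quad\text{for all }k.\tag{4}
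$$

**Corollary 2 (Phase transition).** *Under (4), as $T\to\infty$ with the other parameters fixed,*

$$
\mathcal R^*_{\mathcal S}=\frac{(K-1)\sigma^2}{\Delta}\times
\begin{cases}
\frac{1-\kappa}2\log T+O(\sqrt{\log T}),&\kappa<1,\\[2pt]
\sqrt{(\log T)/\pi}+O(\log\log T),&\kappa=1,\\[2pt]
O(1),&\kappa>1.
\end{cases}
$$

At $\kappa=1$ the bound (1) has order $\log\log T$. Moreover, for any constant $c'$, the expression $\log\sum_te^{-c'm_k(t)}$ has order $\log T$, has order $\log\log T$, or is bounded. Hence no choice of $c'$ makes it the minimax rate for all schedules.

## 5 The Cost of an Unknown Gap

We now ask whether the input $\Delta$ can be dispensed with. Fix an arrival matrix with infinitely many columns. Following Lai and Robbins (1985), call a policy *consistent* if its regret is $o(T^p)$ for every $p>0$ on every Gaussian instance. Define

$$
\Lambda_k=\log\Big(1+\sum_{t\le T}e^{-\Delta_k^2m_k(t)/(2\hat\sigma^2)}\Big).
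$$

The aUCB1 policy of Gur and Momeni pulls each arm once and then maximizes $\bar X_{k,t}+\sqrt{c\sigma^2\log t/w_{k,t}}$. Here $\bar X_{k,t}$ averages the rewards with weight 1 and the auxiliary observations with weight $\sigma^2/\hat\sigma^2$, and $w_{k,t}$ is the total weight.

**Theorem 3 (Optimal regret of consistent policies).** *Every consistent policy satisfies, on every Gaussian instance $\nu$,*

$$
\mathcal R^\pi_\nu(\mathbf H,T)\ge\sum_{k\ne k^*}\frac{2\sigma^2}{\Delta_k}\Lambda_k-o(\log T).
$$

*On every instance, aUCB1 with $c=2$ has regret at most $\sum_{k\ne k^*}2\sigma^2\Lambda_k/\Delta_k+o(\log T)$.*

Under (4), an instance with all gaps equal to $\Delta$ has $\Lambda_k=(1-\kappa/4)\log T+O(1)$ when $\kappa<4$. So for $1<\kappa<4$, the minimax regret is bounded and every consistent policy has regret of order at least $\log T$.

A policy that is rate-optimal for all classes $\mathcal S$ would be consistent, so no such policy exists for these schedules. In particular, UCB1 is not minimax rate-optimal uniformly over arrival processes, and neither is any consistent version of Thompson sampling. This does not conflict with the inequalities of Gur and Momeni, but it shows that they cannot be read as matching.

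## 6 Concluding Remarks

**Summary and Implications.** The minimax regret under an arrival process is governed by the functional (2), which accounts for the fluctuations of the auxiliary evidence as well as its mean. Not knowing the arrivals or the horizon costs nothing at leading order. Not knowing the gap can cost a factor of $\log T$.

**Avenues for Future Research.** Corollary 1 does not resolve regret below the scale $K\sigma^2/\Delta$, which is the relevant regime when auxiliary data are abundant from the start or the horizon is very short. The constants in Select have not been optimized. Sharp results for unknown mappings also remain open.

## Appendix A Proofs of Main Results

The standard results used below are stated as Lemmas 3–6 in Appendix B.

### A.1 Proof of Lemma 1

**Step 1 (A pathwise inequality).** Let $\xi_t$ be the likelihood ratio of the rewards collected in periods $1,\dots,t$, with $\xi_0=1$. Put

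$$
\underline\xi_t=\min_{0\le s\le t}\xi_s,\qquad L^*=\max\{1,L_1,\dots,L_T\},\qquad U=\sum_{t\le T}L_t\,\xi_{t-1}\mathbf 1\{\pi_t\ne k\}.
$$

The data available at decision $t$ have likelihood ratio $L_t\xi_{t-1}$, so $\mathbb E_PU=\mathbb E_Q[T-n_k]$. Splitting the periods according to whether $\pi_t=k$ gives $\sum_tL_t\le L^*n_k+U/\underline\xi_T$. Since $L^*\ge1\ge\underline\xi_T$,

$$
1+\gamma\sum_{t\le T}L_t\le\frac{L^*}{\underline\xi_T}\,(1+\gamma n_k+\gamma U).\tag{5}
$$

The process $L_t$ is a nonnegative $P$-martingale with mean one. Thus $P(L^*>z)\le1/z$, and $\mathbb E_P\log L^*\le1$.

**Step 2 (The running minimum).** Let $y=\mathbb E_P\log(1/\underline\xi_T)$, which is finite, and consider the CUSUM statistic $\chi_t=\xi_t/\underline\xi_t$. Apply $\max\{1,z\}\le z+(-\log z)^+$ to $z=\xi_t/\underline\xi_{t-1}$. This gives

$$
\chi_t\le\chi_{t-1}\frac{\xi_t}{\xi_{t-1}}+\log\frac{\underline\xi_{t-1}}{\underline\xi_t}.
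$$

As $\xi_t$ is a $P$-martingale, taking expectations and summing yields $\mathbb E_P\chi_T\le1+y$. Also $\mathbb E_P\log\xi_T=-x$. Therefore

$$
y=x+\mathbb E_P\log\chi_T\le x+\log(1+y).
$$

Using $\log(1+y)\le(1+y)/2$, we get $y\le2x+1$, and hence $y\le x+\log(2+2x)$. Take logarithms and expectations in (5), and apply Jensen's inequality to the last factor. The lemma follows because $1+\log2\le2$. ∎

### A.2 Proof of Theorem 1

Let $r$ be $2\Delta/\sigma^2$ times the worst-case regret of $\pi$ over the Gaussian instances in $\mathcal S$. Let $i$ attain the maximum in (2). Let $P$ have $\mu_i=0$ and all other means $-\Delta$. For $k\ne i$, let $Q_k$ be obtained from $P$ by raising $\mu_k$ to $\Delta$. All these instances are in $\mathcal S$.

With $x_k=(a/2)\mathbb E_Pn_k$, the definition of $r$ gives

$$
\sum_{k\ne i}x_k\le r,\qquad \rho\,\mathbb E_Pn_k\le\frac{2r}K,\qquad \rho\,\mathbb E_{Q_k}[T-n_k]\le\frac{2r}K.
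$$

Apply Lemma 1 with $d=2\Delta$ and $\gamma=\rho$. Under $P$, the process $(\log L_t)_t$ has the law of $(W(v_k(t))-v_k(t)/2)_t$, so the left side is $F_k$. Summing over $k\ne i$ and using the concavity of the logarithm,

$$
\Gamma\le r+K\log(1+r/K)+2K+K\log(1+4r/K).
$$

If $r\le\Gamma$, replace $r$ by $\Gamma$ inside the logarithms to obtain the claim. If $r>\Gamma$, the claim is immediate. ∎

### A.3 Proof of Theorem 2

**Step 1 (Preliminaries).** Fix an instance in $\mathcal S$ and use the units of Section 4.1. The gap of arm $k$ is $g_k=\Delta_k/(2\Delta)$. Charge a *cost* $ag_k$ for each pull of arm $k$, so that the expected total cost is $2\Delta/\sigma^2$ times the regret. We have $g_k\ge1/2$ for $k\ne k^*$, and

$$
a\le2b,\qquad ag_k\le2b,\qquad Ke^j\le aN_j\le CKe^j,\qquad j\le\ell_j\le2j,\qquad\delta_j^2\le\ell_je^{-j}.
$$

Extend $\mathbf H$ by zeros and let the policy run forever. We may draw the i.i.d. sequences $(X_{k,i})_i$ in advance, independently of all other observations.

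Let $\hat\mu_j$ be the average reward in the exploitation phase of epoch $j$. Since $aN_j\delta_j=\sqrt{2\ell_jaN_j}\ge2$, the sub-Gaussian tail bound gives, for either sign and all $x\ge0$,

$$
\mathbb P\big(\pm(\hat\mu_j-\mu_{I_j})>\delta_j+x/2\big)\le e^{-\ell_j-x}.\tag{6}
$$

**Step 2 (The subroutine).** We claim that, conditionally on the past, Select$(r)$ has expected cost at most $CKr$ and returns an arm $I$ with $\mathbb E[2g_I]\le e^{-r}$.

By Lemma 4, one run of MOSS has expected cost at most $39\sqrt{Kan_0}+2bK\le CK$. Its first $K$ periods contribute exactly $\sum_kg_k$ to its regret. Its nominee therefore has expected gap at most

$$
\frac{39\sqrt{Kn_0/a}}{n_0-K}\le78\sqrt{\frac K{an_0}}\le0.04.
$$

Let $g^{(1)},\dots,g^{(2r-1)}$ be the gaps of the nominees, which are independent. If $I\ne k^*$, then at least $r$ nominees are suboptimal, and $I$ is one of them. Each suboptimal nominee has $2g^{(i)}\ge1$, so

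$$
2g_I\le\sum_{S\subseteq\{1,\dots,2r-1\},\,|S|=r}\ \prod_{i\in S}2g^{(i)}.
$$

The right side has mean at most $4^r(0.08)^r\le e^{-r}$.

**Step 3 (Cost of exploitation).** Fix $x\ge0$. Suppose that $I_j$ is retained and $g_{I_j}\ge\frac12+x$. Then $Z_{k^*,j}(n,\theta_j)\le-\ell_j$ for some $n$. There are two possibilities.

- $\theta_j>\mu_{I_j}+x/2$. By (6), this has probability at most $e^{-\ell_j-x}$.
- $\theta_j\le\theta':=\mu^*-(1+x)/2$. Since $Z$ is nonincreasing in $\theta$, we have $Z_{k^*,j}(n,\theta')\le-\ell_j$ for some $n$. Apply Lemma 3 with $\varepsilon=(1+x)/2$, listing the $m_{k^*}(N_j)$ auxiliary observations before the audit rewards. This event has probability at most $e^{-(1+x)\ell_j}\le e^{-\ell_j-x}$.

Integrating the resulting tail bound gives $\mathbb E[g_{I_j};\,I_j\text{ retained}]\le3e^{-\ell_j}$. With Step 2, $\mathbb Eg_{I_{j+1}}\le4e^{-\ell_j}$. The increments of $\ell_j$ are bounded and $\mathbb Eg_{I_1}\le1$, so

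$$
\mathbb Eg_{I_j}\le Ce^{-\ell_j}\qquad\text{for all }j.\tag{7}
$$

The expected cost of all exploitation phases is thus $\sum_jaN_j\mathbb Eg_{I_j}\le CK\sum_jj^{-2}\le CK$.

**Step 4 (A crude bound on audits).** Let $d_j=(\mu^*-\theta_j)^+$, and define the event

$$
E_j=\{I_j=k^*,\ d_j\le2\delta_j\le1/4\}.
$$

The condition $2\delta_j\le1/4$ holds for all $j$ beyond an absolute constant. Also $d_j\le g_{I_j}+2\delta_j+(\mu_{I_j}-\hat\mu_j-\delta_j)^+$. Hence (6) and (7) give

$$
\mathbb P(E_j^c)\le Ce^{-\ell_j},\qquad\mathbb E[d_j;E_j^c]\le Ce^{-\ell_j}.\tag{8}
$$

For $k\ne k^*$, write $v_{k,j}=v_k(N_j)$ and $S_k(n)=a\sum_{i\le n}(X_{k,i}-\mu_k)$. Then

$$
Z_{k,j}(n,\theta)=S_k(n)+A_k(m_k(N_j))-(an+v_{k,j})(\theta-\mu_k).\tag{9}
$$

Define

$$
M_k=\sup_{n\ge0}\big(S_k(n)-an/8\big)+\sup_{m\ge0}\big(A_k(m)-\hat am/8\big).
$$

Lemma 3 gives $\mathbb P(M_k>x)\le2e^{-x/8}$.

Suppose that $g_k\ge2d_j$, and that arm $k$ is audited in epoch $j$ after $n$ earlier audit pulls. Then $\theta_j-\mu_k\ge g_k/2\ge g_k/4+1/8$. Since the arm is open, (9) implies

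$$
g_k(an+v_{k,j})\le4(\ell_j+M_k).\tag{10}
$$

Let $q_{k,j}$ be the number of audit pulls of arm $k$ in epoch $j$. Applying (10) to the last of them,

$$
ag_kq_{k,j}\le4(\ell_j+M_k)+2b\qquad\text{whenever }g_k\ge2d_j.\tag{11}
$$

**Step 5 (Cost of selection).** On $E_j$, every audited arm has $g_k\ge1/2\ge2d_j$, and Select is called only if $\sum_kq_{k,j}=N_j$. By (11) and Markov's inequality, the probability that $E_j$ holds and Select is called is at most $CK\ell_j/(aN_j)\le C\ell_je^{-j}$. By (8) and Step 2, all calls to Select together have expected cost at most

$$
CK+CK\sum_j\ell_j^2e^{-j}\le CK.
$$

**Step 6 (Cost of audits).** We divide the audit pulls of suboptimal arms into three types, according to the arm $k$ and the epoch $j$.

*(i) $g_k<2d_j$.* Then $E_j$ fails. All such pulls in epoch $j$ cost at most $2d_jaN_j\mathbf 1_{E_j^c}$. By (8), their expected cost over all epochs is at most $CK$.

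*(ii) $g_k\ge2d_j$, and either $E_j$ fails or $M_k>\ell_j$.* This event has probability at most $Ce^{-j/8}$. By (11) and the Cauchy–Schwarz inequality, the expected cost for the pair $(k,j)$ is at most $C\ell_je^{-j/16}$. The sum over $k$ and $j$ is at most $CK$.

*(iii) $E_j$ holds and $M_k\le\ell_j$.* Here we count only pulls made by period $T$, so $N_j\le T$. If such a pull follows $n$ earlier audit pulls of arm $k$, then (10) gives $an+v_{k,j}\le16\ell_j$. Substituting $\theta_j-\mu_k\ge g_k-2\delta_j$ in (9),

$$
V(n):=ag_kn-S_k(n)\le\ell_j+A_k(m_k(N_j))-\frac{v_{k,j}}2+32\delta_j\ell_j\le\Xi_k+C.
$$

Each value of $n$ occurs at most once. The cost of these pulls is therefore at most $ag_k\cdot\#\{n\ge0:V(n)\le\Xi_k+C\}$.

The random walk $V$ is independent of $\Xi_k$. Its increments are $a$-sub-Gaussian with mean $ag_k$. For fixed $y\ge0$, let $\tau$ be the first $n$ with $V(n)>y$. Wald's identity and Lemma 5 give

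$$
ag_k\,\mathbb E\tau\le y+ag_k+1/g_k\le y+2b+2.
$$

The expected number of $n>\tau$ with $V(n)\le y$ is at most

$$
\sum_{n\ge1}\mathbb P(V(n)<0)\le\sum_{n\ge1}e^{-nag_k^2/2}\le\frac4{ag_k}.
$$

Conditioning on $\Xi_k$, the pulls of type (iii) of arm $k$ have expected cost at most $\mathbb E\,\Xi_k+C$.

**Step 7 (Conclusion).** By Steps 3, 5 and 6, Lemma 2, and concavity,

$$
\frac{2\Delta}{\sigma^2}\mathcal R^\pi_\nu\le CK+\sum_{k\ne k^*}\big(F_k+C\log(2+F_k)\big)\le\Gamma+CK\log(2+\Gamma/K).\qquad∎
$$

### A.4 Proof of Lemma 2

Drop the index $k$. Let $J$ be the largest $j$ with $N_j\le T$; if there is none, then $\Xi=0$ and we are done. Write $m_j=m(N_j)$ and $v_j=\hat am_j$, and define

$$
\Psi_j=j-2\log(1+j)+W(v_j)-v_j/2,\qquad G=\mathbb E\max_{j\le J}\Psi_j^+.
$$

**Step 1 (Gaussian approximation).** We show that, for a constant $\beta>0$ depending only on $b$,

$$
\mathbb E\,\Xi\le C+\mathbb E\max_{j\le J}\big(\Psi_j+\beta\log(1+j)\big)^+.\tag{12}
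$$

If $v_j>8j$, then $\ell_j\le v_j/4$, so the $j$th term of $\Xi$ is at most $\sup_m(A(m)-\hat am/4)$. This supremum has mean at most 2 by Lemma 3. It therefore suffices to treat the maximum over the indices with $v_j\le8j$.

Write $A(m)=\sqrt{\hat a}\sum_{i\le m}\zeta_i$, where the $\zeta_i$ are i.i.d., centered and 1-sub-Gaussian. Add to each $\zeta_i$ an independent centered Gaussian variable that brings its variance up to 1. The maximum is convex in the $\zeta_i$, so by conditional Jensen its expectation does not decrease. The modified variables are 2-sub-Gaussian, and so satisfy the condition of Lemma 6 with an absolute constant $\lambda\le1$. We keep the notation $A$ for the modified sums.

Set $u_{-1}=0$ and $u_i=\lceil8\exp(2^i)/\hat a\rceil$ for $i\ge0$. Apply Lemma 6 independently on the index blocks $(u_{i-1},u_i]$. This couples the $\zeta$'s with standard normal variables, whose partial sums multiplied by $\sqrt{\hat a}$ we identify with $W(\hat am)$. The maximal discrepancy $D_i$ between the unscaled partial sums within block $i$ satisfies $\mathbb Ee^{c_1D_i}\le1+u_i$, for an absolute constant $c_1>0$. Hence

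$$
D_i'=\big(c_1D_i-\log(1+u_i)-i\big)^+\quad\text{satisfies}\quad\mathbb ED_i'\le e^{-i}.
$$

Since $\hat a\le4b$, we also have $\sqrt{\hat a}\,(\log(1+u_i)+i)\le C2^i$.

Given $j$ with $v_j\le8j$, let $i(j)$ be the least $i\geq 0$ with $\exp(2^i)\ge j$. Then $m_j\le u_{i(j)}$ and $2^{i(j)}\le2\log(1+j)$. Therefore

$$
A(m_j)-W(v_j)\le\sqrt{\hat a}\sum_{i\le i(j)}D_i\le C\log(1+j)+C\sum_{i\ge0}D_i'.
$$

The last sum does not depend on $j$ and has bounded mean. This proves (12).

**Step 2 (From a maximum to a sum).** We show that

$$
G\le F+1.\tag{13}
$$

Let $L_t=e^{W(v(t))-v(t)/2}$, let $\bar L_j=N_j^{-1}\sum_{t\le N_j}L_t$, and let $Q_j=L_{N_j}/\bar L_j$. The inequality between the harmonic and arithmetic means gives $Q_j\le N_j^{-1}\sum_{t\le N_j}L_{N_j}/L_t$. Each of these ratios has mean one, so $\mathbb EQ_j\le1$. Since $e^j\le\rho N_j$, for $j\le J$ we have

$$
e^{\Psi_j}=\frac{e^j\bar L_jQ_j}{(1+j)^2}\le\Big(\rho\sum_{t\le T}L_t\Big)\frac{Q_j}{(1+j)^2}.
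$$

It follows that

$$
\max_{j\le J}\Psi_j^+\le\log\Big(1+\rho\sum_{t\le T}L_t\Big)+\log\Big(1+\sum_{j\le J}\frac{Q_j}{(1+j)^2}\Big).
$$

Taking expectations, with Jensen's inequality for the last term, gives (13).

**Step 3 (Removing the logarithmic shift).** For each nonempty block $\{j\le J:2^i\le j<2^{i+1}\}$, let $\Psi^{(i)}$ be the maximum of $\Psi_j$ over the block. Let $p_i=\mathbb P(\Psi^{(i)}>-\beta(i+1))$, with $p_i=0$ for empty blocks. On block $i$ we have $\log(1+j)\le i+1$. So for every positive integer $i_0$,

$$
\mathbb E\max_{j\le J}\big(\Psi_j+\beta\log(1+j)\big)^+\le G+\beta i_0+\beta\sum_{i\ge i_0}(i+1)p_i.\tag{14}
$$

Take $i_0=\lceil C_0+4\log_2(2+G)\rceil$. We choose $C_0\geq 0$, depending only on $\beta$, so large that

$$
\beta(i+1)\le2^{i/2}\ \text{ for }i\ge i_0,\qquad j/2-2\log(1+j)>G\ \text{ for }j\ge2^{i_0}.
$$

Fix a nonempty block with $i\ge i_0$. Every $j$ in it satisfies $G\ge\mathbb E\Psi_j=j-2\log(1+j)-v_j/2$, and hence $v_j>j\ge2^i$. By independence of Brownian increments,

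$$
\Psi^{(i)}=2^{i/2}\eta+\Psi',
$$

where $\eta=2^{-i/2}W(2^i)$ is standard normal and independent of $\Psi'$. Shift $\eta$ by 2, and then apply the Cauchy–Schwarz and Markov inequalities:

$$
\begin{aligned}
p_i&\le\mathbb P\big(2^{i/2}(\eta+2)+\Psi'>2^{i/2}\big)=\mathbb E\big[e^{2\eta-2};\,\Psi^{(i)}>2^{i/2}\big]\\
&\le e^2\,\mathbb P\big(\Psi^{(i)}>2^{i/2}\big)^{1/2}\le e^2G^{1/2}2^{-i/4}.
\end{aligned}
$$

The sum in (14) is thus at most $CG^{1/2}2^{-i_0/8}\le C$. The right side of (14) is then at most $G+C\log(2+G)$. Together with (12) and (13), this proves the lemma. ∎

### A.5 Proof of Corollary 2

In this proof, implied constants may depend on all the fixed parameters. We have $v_k(t)=2\kappa\log t+O(1)$, and all $F_k$ equal a common value $F$. By Corollary 1 it suffices to estimate $F$.

If $\kappa>1$, apply the right side of (3) with $\varepsilon$ such that $\kappa(1-2\varepsilon)>1$. This gives $F=O(1)$.

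If $\kappa\le1$, the identity $\mathbb E\max_{u\le v}W(u)=\sqrt{2v/\pi}$ gives

$$
F\le\log\Big(1+\rho\sum_{t\le T}e^{-v_k(t)/2}\Big)+\sqrt{2v_k(T)/\pi}.
$$

For $\kappa<1$, this and the left side of (3) give $F=(1-\kappa)\log T+O(\sqrt{\log T})$. For $\kappa=1$, it gives $F\le2\sqrt{(\log T)/\pi}+O(\log\log T)$.

For the reverse inequality at $\kappa=1$, use the notation of A.4. We have $v_j=2j+O(1)$ and $J=\log T+O(1)$, so (13) gives

$$
F\ge\mathbb E\max_{j\le J}W(v_j)-O(\log J).
$$

The points $v_j$ divide $[0,v_J]$ into $J$ intervals of bounded length. The largest oscillation of $W$ on these intervals has mean $O(\sqrt{\log J})$. Hence $F\ge\sqrt{2v_J/\pi}-O(\log J)$, which matches the upper bound. ∎

### A.6 Proof of Theorem 3

**Step 1 (Lower bound).** Fix $k\ne k^*$ and $q>1$. Apply Lemma 1 with $P=\nu$, $d=\sqrt q\,\Delta_k$ and $\gamma=1$. Arm $k$ is the unique best arm under $Q$. By consistency, both logarithms on the right side of the lemma are $o(\log T)$.

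Let $y_t=e^{-\Delta_k^2m_k(t)/(2\hat\sigma^2)}$. By Jensen's inequality and then the power mean inequality, the left side of the lemma is at least

$$
\log\Big(1+\sum_{t\le T}y_t^q\Big)\ge q\Lambda_k-(q-1)\log(T+1).
$$

Thus $\Delta_k^2\,\mathbb En_k/(2\sigma^2)\ge\Lambda_k-(1-1/q)\log T-o(\log T)$. Let $q\downarrow1$, multiply by $2\sigma^2/\Delta_k$, and sum over $k$.

**Step 2 (Upper bound).** We adapt the standard asymptotic analysis of UCB (Lattimore and Szepesvári 2020, Chapter 8). Rescale so that $\sigma=1$, and fix $0<\varepsilon<\min_{k\ne k^*}\Delta_k/2$.

For fixed $t$ and $n\ge1$, the weighted average of $n$ rewards and $m_{k^*}(t)$ auxiliary observations is $(1/w)$-sub-Gaussian, where $w\ge n$ is the total weight. By a union bound over $n$, the index of $k^*$ in period $t>K$ is at most $\mu^*-\varepsilon$ with probability at most

$$
\frac1t\,e^{-\varepsilon\sqrt{2\log t}}\sum_{n\ge1}e^{-n\varepsilon^2/2}.
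$$

This is summable in $t$, so these periods contribute bounded regret.

Now fix $k\ne k^*$ and put $d=\Delta_k-2\varepsilon$. Apply Lemma 3 separately to the rewards and to the auxiliary observations of arm $k$. This gives a random variable $M\geq 0$ with $\mathbb EM\le1/\varepsilon$ such that $\bar X_{k,t}\le\mu_k+\varepsilon+M/w_{k,t}$ for all $t>K$.

Suppose that arm $k$ is pulled in a period $t>K$, after $n$ earlier pulls, while the index of $k^*$ exceeds $\mu^*-\varepsilon$. With $w=n+m_k(t)/\hat\sigma^2$,

$$
dw\le M+\sqrt{2w\log t}\le M+\frac{dw}2+\frac{\log t}d.
$$

Since $m_k$ is nondecreasing, $\log t-\Delta_k^2m_k(t)/(2\hat\sigma^2)\le\Lambda_k$. Consequently

$$
n\le\frac{2\Lambda_k}{\Delta_k^2}+2\Big(\frac1{d^2}-\frac1{\Delta_k^2}\Big)\log T+\frac{2M}d.
$$

The number of such pulls is at most the right side plus one. Take expectations, multiply by $\Delta_k$, and sum over $k$. Since $\varepsilon$ can be arbitrarily small, the claim follows. ∎

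## Appendix B Auxiliary Lemmas

**Lemma 3 (Maximal inequality).** *Let $\eta_1,\eta_2,\dots$ be independent and centered, with $\eta_i$ being $p_i$-sub-Gaussian. For $\varepsilon>0$ and $x\ge0$,*

$$
\mathbb P\Big(\sup_{n\ge0}\sum_{i\le n}(\eta_i-\varepsilon p_i)\ge x\Big)\le e^{-2\varepsilon x}.
$$

*The same bound holds for $\sup_{u\ge0}(W(u)-\varepsilon u)$.*

This is Ville's inequality for the supermartingale $\exp\big(2\varepsilon\sum_{i\le n}(\eta_i-\varepsilon p_i)\big)$ and its Brownian counterpart.

**Lemma 4 (MOSS; Lattimore and Szepesvári 2020, Theorem 9.1).** *On a $K$-armed bandit with $s^2$-sub-Gaussian rewards and gaps $g_k$, MOSS with inputs $s$ and horizon $n$ begins by pulling each arm once and has regret at most $39s\sqrt{Kn}+\sum_kg_k$.*

**Lemma 5 (Lorden 1970).** *Let $V$ be a random walk started at zero, whose i.i.d. increments are distributed as $\eta$, with $\mathbb E\eta>0$ and $\mathbb E\eta^2<\infty$. For $y\ge0$ and $\tau=\min\{n:V(n)>y\}$,*

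$$
\mathbb E[V(\tau)-y]\le\mathbb E[(\eta^+)^2]/\mathbb E\eta.
$$

**Lemma 6 (Sakhanenko 1984; see Shao 1995, Theorem A).** *There is an absolute constant $c_0>0$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be independent and centered with unit variance, and suppose that $\lambda\,\mathbb E[|\zeta_i|^3e^{\lambda|\zeta_i|}]\le1$ for some $\lambda>0$ and all $i$. Then they can be coupled with independent standard normal variables $\eta_1,\dots,\eta_n$ so that*

$$
\mathbb E\exp\Big(c_0\lambda\max_{m\le n}\Big|\sum_{i\le m}(\zeta_i-\eta_i)\Big|\Big)\le1+\lambda n.
$$
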